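\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\mur}{\mu_{\mathrm{ref}}}
\newcommand{\nur}{\nu_{\mathrm{ref}}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\rb}{\overline{r}}
\newcommand{\thb}{\overline{\theta}}
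\newcommand{\eps}{\varepsilon}
\newcommand{\OMG}{\textsf{OMG}}
\newcommand{\SOMG}{\textsf{SOMG}}

\begin{document}
\title{A Short Proof of Logarithmic Regret in\\ KL-Regularized Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nayak, Yang, Ya\u{g}an, Joshi and Chi showed that a zero-sum linear Markov game with KL regularization of strength $\beta$ can be learned with regret that is polylogarithmic in the number of episodes $T$. We give a short proof of their theorem, for their algorithm $\SOMG$ and its bonus. The proof reflects the true reward through the estimated one. Both the true reward and its mirror image lie below the optimistic reward, and one change of measure on whole trajectories then bounds the dual gap. This yields the logarithmic and the $\sqrt{T}$ guarantee together, with no differentiation of Gibbs policies, no hybrid policies and no inductive comparison of $Q$-functions. It also saves a factor of the horizon $H$: in feature dimension $d$, the logarithmic bound improves from $\widetilde{\Oc}(\beta^{-1}d^3H^7)$ to $\widetilde{\Oc}(\beta^{-1}d^3H^6)$. The same lemma covers their matrix game algorithm $\OMG$.
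\end{abstract}
\noindent\textbf{Keywords:} Markov Games, KL Regularization, Logarithmic Regret, Change of Measure
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
In a two-player zero-sum Markov game with unknown rewards and transitions, an equilibrium has to be learned from sampled episodes. Optimistic algorithms do this with regret of order $\sqrt T$. In many applications, including self-play training of language models, each player also pays $\beta$ times the KL divergence from its policy to a reference policy. The penalty curves the objective, so an estimation error can cost only its square.

\citet{nayak} turned this into a logarithmic regret bound for games. The difficulty is that their algorithm is charged for one pair of policies, the equilibrium of the estimated game, but collects data with others, the optimistic best responses. Their proof splits each player's exploitability into two terms and splits each term into $H$ pieces using hybrid policies. Each piece is bounded by the mean value theorem along a path of Gibbs policies, and a second differentiation moves the intermediate point to the end of the path. Two backward inductions supply the required inequalities between $Q$-functions, and the $\sqrt T$ bound has a separate derivation. This leads to the question:
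\begin{center}
\textit{Is there one elementary inequality behind both regret bounds, for matrix and Markov games alike?}
\end{center}

\subsection{Contributions}
We give such an inequality, the \emph{reflection lemma} (Lemma~\ref{lem:reflect}). Suppose that a bonus $W$ dominates the error of an estimated objective. The lemma says that the maximizer of the estimated objective is suboptimal by at most $2\min\{\E W,\beta^{-1}\E W^2\}$, where the expectations are under the \emph{optimistic} policy.
\begin{itemize}
\item For matrix games (Section~\ref{sec:matrix}), the lemma applies directly and gives both guarantees for $\OMG$.
\item For Markov games (Section~\ref{sec:markov}), we apply it once per player to the law of the whole trajectory. This proves the main theorem of \citet[Theorem~3.1]{nayak}, with $H^6$ in place of $H^7$.
\end{itemize}
No lemma of \citet{nayak} is assumed. Beyond textbook facts, we use only the self-normalized bound of \citet{abbasi}. Table~\ref{tab} compares the two analyses of $\SOMG$.

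\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{nayak} & This paper\\
\midrule
Logarithmic bound & $\Oc(\beta^{-1}d^3H^7\iota^2)$ & $\Oc(\beta^{-1}d^3H^6\iota^2)$\\
$\sqrt T$ bound & $\Oc(d^{3/2}H^3\sqrt T\,\iota)$ & $\Oc(d^{3/2}H^3\sqrt T\,\iota)$\\
\midrule
Separate regret derivations & 2 & 1\\
Hybrid-policy decompositions & 2 & 0\\
Mean value and monotonicity arguments & 2 & 0\\
Inductive comparisons of $Q$-functions & 2 & 0\\
Concentration and covering arguments & 2 & 1\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\SOMG$ and the arguments used for one player. The logarithmic factor $\iota$ is defined in \eqref{eq:bonus}.}
\label{tab}
\end{table}

\subsection{Related works}
\paragraph{Two-player Matrix and Markov Games.} Regret of order $\sqrt T$ is known for matrix games with bandit feedback \citep{odonoghue} and for linear Markov games \citep{xie}. The closest work is \citet{nayak}, and we know of no other proof of their Markov game theorem. Both algorithms studied here are theirs, including best-response sampling, the superoptimistic bonus and the raised clipping level. So is the idea of covering the value functions through stability of the regularized equilibrium, and Lemma~\ref{lem:stage} condenses their range and stability arguments. Later work treats offline regularized games under coverage assumptions \citep{zhang,chen} and online preference games with a generalized bilinear model \citep{lee}.

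\paragraph{KL Regularization in Decision Making.} For a single agent, \citet{zhao} bound the loss of an optimistic Gibbs policy by squared errors under that same policy. The mean value argument and the hybrid policies used by \citet{nayak} come from that paper, and \citet{hong} extend the stagewise analysis to misspecified models. Step~1 of our reflection lemma is a trajectory-level form of the bandit inequality of \citet{zhao}. With a generative model, \citet{liua} also saves a horizon factor over a stagewise bound, using a martingale identity.

\paragraph{Change of Measure and Bellman Errors.} It is known that regularized suboptimality equals a KL divergence between trajectory laws; see \citet{mei} and \citet{liua}. \citet{liub} combines this fact with the Donsker--Varadhan inequality in offline single-agent RL. The bound on the Laplace transform of a nonnegative variable by its second moment is the one used by \citet{maurer}. Treating Bellman errors as a change of reward is a familiar device \citep[e.g.,][]{zanette}, and their pointwise nonnegativity is the strong optimism of \citet{simchowitz}. Our concentration argument follows \citet{jin}. What we add is the reflection step, and the observation that $\SOMG$ meets its hypothesis on every trajectory.

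\subsection{Paper organization and Notation}
Sections~\ref{sec:matrix} and~\ref{sec:markov} state the algorithms and theorems. Section~\ref{sec:overview} explains the argument, and Section~\ref{sec:conc} concludes. The appendix contains all proofs.

\medskip\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\|x\|_M=\sqrt{x^\top Mx}$ and $\clip_{[a,b]}(x)=\max\{a,\min\{x,b\}\}$. The norm $\|\cdot\|$ is Euclidean, and inequalities between matrices or functions are entrywise. The notation $\widetilde\Oc$ hides logarithmic factors. Throughout, $T\in\mathbb N^+$ and $\delta\in(0,1)$ are inputs to the algorithms, and
\[
\Lambda:=d\log(1+2T/d)+\log(2/\delta).
\]

\section{Two-Player Zero-Sum Matrix Games}\label{sec:matrix}
\subsection{Problem Setup}
Fix $\beta\ge0$ and reference distributions $\mur$ on $[m]$ and $\nur$ on $[n]$. For $B\in\R^{m\times n}$, the max player chooses $\mu$, the min player chooses $\nu$, and the payoff is
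\begin{equation}\label{eq:f}
f^{\mu,\nu}(B)=\mu^\top B\nu-\beta\KL(\mu\|\mur)+\beta\KL(\nu\|\nur).
\end{equation}
When $\beta>0$, policies are supported within the support of their reference, since all others pay an infinite penalty. When $\beta=0$, all KL terms are omitted, as are all bounds that involve $\beta^{-1}$. Put $f^{\star,\nu}=\max_\mu f^{\mu,\nu}$ and $f^{\mu,\star}=\min_\nu f^{\mu,\nu}$. The optimizers are the \emph{best responses}. A pair of mutual best responses is a \emph{Nash equilibrium} (NE), and one exists by the minimax theorem.

The true matrix $A$ is unknown. A query $(i,j)$ returns $A(i,j)$ plus independent, centered, $\sigma$-sub-Gaussian noise. The regret is the sum of the dual gaps,
\[
\Reg(T)=\sum_{t=1}^T\bigl(f^{\star,\nu_t}(A)-f^{\mu_t,\star}(A)\bigr).
\]

\subsection{Algorithm Development}
Algorithm~\ref{alg:omg} is $\OMG$ of \citet{nayak}, with ridge parameter $1$ as in their theorem. It uses known features $\phi(i,j)\in\R^d$.

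\begin{algorithm}[ht]
\caption{$\OMG$ \citep{nayak}}\label{alg:omg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State From the features $\phi_\ell$ and answers $y_\ell$ of all past queries, form $\Sigma_t=I+\sum_\ell\phi_\ell\phi_\ell^\top$.
\State Set $\Ab_t=\langle\phi,\Sigma_t^{-1}\sum_\ell\phi_\ell y_\ell\rangle$ and $b_t=\eta_T\|\phi\|_{\Sigma_t^{-1}}$. Let $(\mu_t,\nu_t)$ be an NE of $\Ab_t$.
\State Let $\tmu_t$ be a best response to $\nu_t$ under $\Ab_t+b_t$, and $\tnu_t$ a best response to $\mu_t$ under $\Ab_t-b_t$.
\State Query $x_t^+\sim\tmu_t\otimes\nu_t$ and $x_t^-\sim\mu_t\otimes\tnu_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{assumption}[Linear payoffs]\label{ass:matrix}
$A(i,j)=\langle\phi(i,j),\omega^\star\rangle$, where $\|\phi(i,j)\|\le1$ and $\|\omega^\star\|\le\sqrt d$.
\end{assumption}

\paragraph{Bonus Function.} The bonus multiplier is $\eta_T=\sigma\sqrt{d\log(3(1+2T)/\delta)}+\sqrt d$. This familiar form of the confidence radius presupposes $d\ge2$. In this section only, scalar features are therefore padded with a zero coordinate.

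\begin{theorem}\label{thm:matrix}
Under Assumption~\ref{ass:matrix}, for any reference policies, Algorithm~\ref{alg:omg} satisfies both of the following with probability at least $1-\delta$.
\begin{itemize}
\item If $\beta>0$, then $\Reg(T)\le16\beta^{-1}\eta_T^2\Lambda$.
\item If $\beta\ge0$, then $\Reg(T)\le8\eta_T\sqrt{T\Lambda}$.
\end{itemize}
\end{theorem}
For fixed $\delta$ and $T\ge2d$, these bounds are $\Oc(\beta^{-1}d^2(1+\sigma^2\log(T/\delta))\log(T/d))$ and $\Oc((1+\sigma)d\sqrt T\log(T/\delta))$, as in \citet[Theorem~2.1]{nayak}. An additive term of order $\log(1/\delta)$, like the one in $\Lambda$, also arises in their proof, where it is absorbed into the $\Oc(\cdot)$.

\section{Two-Player Zero-Sum Markov Games}\label{sec:markov}
\subsection{Problem Setup}
The game has a possibly infinite state space, finite action sets, horizon $H$ and initial distribution $\rho$. Write $x=(s,i,j)$ for a state together with the two actions. Step $h$ has reward $r_h(x)\in[0,1]$ and transition kernel $P_h(\cdot|x)$, and we write $P_hV(x)=\int V(s')P_h(ds'|x)$. A pair of Markov policies $(\mu,\nu)$ induces a law $\Pb^{\mu,\nu}$ on trajectories $(x_1,\dots,x_H,s_{H+1})$, with expectation $\E^{\mu,\nu}$.

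Fix $\beta>0$ and Markov reference policies. For any bounded reward $g=(g_h)_{h\in[H]}$, define
\[
J_g(\mu,\nu)=\E^{\mu,\nu}\sum_{h=1}^H\Bigl[g_h(x_h)-\beta\KL\bigl(\mu_h(\cdot|s_h)\|\mu_{\mathrm{ref},h}(\cdot|s_h)\bigr)+\beta\KL\bigl(\nu_h(\cdot|s_h)\|\nu_{\mathrm{ref},h}(\cdot|s_h)\bigr)\Bigr].
\]
Thus $J_r(\mu,\nu)$ is the regularized value $V_1^{\mu,\nu}(\rho)$, and
\[
\Reg(T)=\sum_{t=1}^T\Bigl(\sup_\mu J_r(\mu,\nu_t)-\inf_\nu J_r(\mu_t,\nu)\Bigr).
\]
At step $h$ and state $s$, we view a function $Q_h$ as the matrix $Q_h(s,\cdot,\cdot)$. We then use \eqref{eq:f} with the reference distributions at $(h,s)$.

\subsection{Algorithm Development}
Algorithm~\ref{alg:somg} is $\SOMG$ of \citet{nayak}, with linear features and ridge parameter $1$ as in their theorem.\footnote{In their displayed definition of the projection for $Q^-$, the symbols $\min$ and $\max$ are interchanged, which would make the map constant. We use the intended projection onto $[-3k^2,k]$, where $k=H-h+1$.} It runs three least-squares value iterations. The central one determines the equilibrium $(\mu_t,\nu_t)$, and the other two determine the best responses that collect data.

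\begin{algorithm}[ht]
\caption{$\SOMG$ \citep{nayak}}\label{alg:somg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Let $\mathcal D_{t-1}$ consist of the $2(t-1)$ past trajectories. Set $\Vb_{H+1,t}=V^\pm_{H+1,t}=0$.
\For{$h=H,\dots,1$, with $k=H-h+1$,}
\State Set $\Sigma_{h,t}=I+\sum_{\tau\in\mathcal D_{t-1}}\phi(x_h^\tau)\phi(x_h^\tau)^\top$ and $b_{h,t}=\eta\|\phi\|_{\Sigma_{h,t}^{-1}}$.
\State For each of the pairs $(\theta,V)=(\thb,\Vb),(\theta^+,V^+),(\theta^-,V^-)$, compute
\begin{equation}\label{eq:regress}
\theta_{h,t}=\Sigma_{h,t}^{-1}\sum_{\tau\in\mathcal D_{t-1}}\phi(x_h^\tau)\bigl[r_h(x_h^\tau)+V_{h+1,t}(s_{h+1}^\tau)\bigr].
\end{equation}
\State Form the three $Q$-functions
\begin{equation}\label{eq:Q}
\begin{aligned}
\Qb_{h,t}&=\clip_{[0,k]}\bigl(\langle\phi,\thb_{h,t}\rangle\bigr),\\
Q^+_{h,t}&=\clip_{[0,3k^2]}\bigl(\langle\phi,\theta^+_{h,t}\rangle+b_{h,t}\bigr),\\
Q^-_{h,t}&=\clip_{[-3k^2,k]}\bigl(\langle\phi,\theta^-_{h,t}\rangle-b_{h,t}\bigr).
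\end{aligned}
\end{equation}
\State At each state, let $(\mu_{h,t},\nu_{h,t})$ be the NE of $\Qb_{h,t}$, and set
\begin{equation}\label{eq:V}
\Vb_{h,t}=f^{\mu_{h,t},\nu_{h,t}}(\Qb_{h,t}),\qquad V^+_{h,t}=f^{\star,\nu_{h,t}}(Q^+_{h,t}),\qquad V^-_{h,t}=f^{\mu_{h,t},\star}(Q^-_{h,t}).
\end{equation}
\State Let $\tmu_{h,t}$ and $\tnu_{h,t}$ be the best responses that attain $V^+_{h,t}$ and $V^-_{h,t}$.
\EndFor
\State Draw an initial state from $\rho$. From it, sample $\tau_t^+$ under $(\tmu_t,\nu_t)$ and $\tau_t^-$ under $(\mu_t,\tnu_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{assumption}[Linear Markov game; \citealp{jin,xie}]\label{ass:markov}
There are known features $\phi(x)\in\R^d$ with $\|\phi(x)\|\le1$, unknown vectors $\omega_h$, and unknown $\R^d$-valued signed measures $\psi_h$ such that $r_h(x)=\langle\phi(x),\omega_h\rangle$ and $P_h(\cdot|x)=\langle\phi(x),\psi_h(\cdot)\rangle$. Moreover, $\|\omega_h\|\le\sqrt d$, and $\|\int V\,d\psi_h\|\le\sqrt d$ whenever $|V|\le1$.
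\end{assumption}
The last condition is the usual meaning of the normalization $\|\psi_h(\mathcal S)\|\le\sqrt d$, and it is the form in which \citet{nayak} use it.

\paragraph{Bonus Function.} We take
\begin{equation}\label{eq:bonus}
\eta=c\,dH^2\sqrt\iota,\qquad \iota=\log\frac{16dTH}{\delta\min\{1,\beta\}}.
\end{equation}
\citet{nayak} write their multiplier as $\eta_2+2\eta_1$, where $\eta_1=c_1\sqrt dH\sqrt{\log(16T/\delta)}$, $\eta_2=c_2dH^2\sqrt\iota$, and $c_1,c_2$ are sufficiently large universal constants. The algorithm depends only on this sum, which equals \eqref{eq:bonus} for some $c\in[c_2,c_2+2c_1]$.

\paragraph{Regret Guarantees.} The following theorem therefore implies \citet[Theorem~3.1]{nayak}.
\begin{theorem}\label{thm:markov}
There is a universal constant $c_0$ with the following property. Under Assumption~\ref{ass:markov}, for any $c\ge c_0$, any $\beta>0$ and any reference policies, Algorithm~\ref{alg:somg} satisfies both of the following with probability at least $1-\delta$.
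\begin{itemize}
\item Logarithmic guarantee: $\Reg(T)\le128\,c^2\beta^{-1}d^3H^6\iota^2$.
\item $\sqrt T$ guarantee: $\Reg(T)\le23\,c\,d^{3/2}H^3\sqrt T\,\iota$.
\end{itemize}
\end{theorem}

\section{Proof Overview and Mechanisms}\label{sec:overview}
We fix a round, drop the index $t$, and consider the max player against the fixed opponent $\nu$.

\subsection{Matrix Games}
Let $G_B(\pi)=f^{\star,\nu}(B)-f^{\pi,\nu}(B)\ge0$ be the suboptimality of $\pi$ under a matrix $B$. We must bound $G_A(\mu)$ by an expectation under the sampling law $\tmu\otimes\nu$.

\paragraph{Optimism.} The policy $\tmu$ is nearly optimal for \emph{every} matrix $B$ that lies slightly below $\Ab+b$. If $X=\Ab+b-B\ge0$, the Donsker--Varadhan inequality and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
\begin{equation}\label{eq:ov}
G_B(\tmu)\le\min\bigl\{\E_{\tmu\otimes\nu}X,\ \E_{\tmu\otimes\nu}X^2/(2\beta)\bigr\}.
\end{equation}

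\paragraph{Reflection.} Let $A'=2\Ab-A$ be the mirror image of the truth through the estimate. The objectives for $A$ and $A'$ add up to twice the objective for $\Ab$, which $\mu$ maximizes. Hence
\[
G_A(\mu)\le G_A(\mu)+G_{A'}(\mu)\le G_A(\tmu)+G_{A'}(\tmu).
\]
The confidence bound $|A-\Ab|\le b$ says exactly that both $A$ and $A'$ lie below $\Ab+b$. So \eqref{eq:ov} bounds both terms on the right.

\subsection{Markov Games}
\paragraph{Implied rewards.} Each of the three value iterations is exact for the true transitions and a modified reward, namely
\begin{equation}\label{eq:implied}
\rb_h=\Qb_h-P_h\Vb_{h+1},\qquad r_h^\pm=Q_h^\pm-P_hV^\pm_{h+1}.
\end{equation}
In particular, $\mu$ is optimal for $\rb$ and $\tmu$ is optimal for $r^+$. The argument above then applies with trajectories in place of action pairs, provided that $r$ and its reflection $2\rb-r$ both lie below $r^+$.

\paragraph{The role of superoptimism.} It suffices to have $r^+-r\ge2|\rb-r|$, which compares two Bellman errors at a single step. Where $Q^+$ is not clipped, the enlarged bonus ensures this. Where it is clipped, the ceiling $3k^2$ exceeds the Bellman target by at least $2k$, while $|\rb-r|\le k$. No induction is needed, and the true $Q$-functions never appear.

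\paragraph{Dependence on the horizon.} A stagewise decomposition pays for $H$ squared tail sums of Bellman errors, one for each starting step. We pay for one squared sum. This is why $H^7$ becomes $H^6$.

\section{Conclusion}\label{sec:conc}
The guarantees for $\OMG$ and $\SOMG$ follow from one fact. An optimistic policy is nearly optimal for the true reward and for its reflection, and this forces the plug-in policy to be nearly optimal too. We do not claim that the resulting powers of $d$ and $H$ are sharp. A factor $H^4$ in the logarithmic bound comes from the range of $V^\pm$, and it would be interesting to reduce it with variance-aware bonuses.

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
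\bibitem[Chen et~al.(2026)]{chen} C.~Chen, Y.~Zhang, X.~Liu, Z.~Xie, S.~D. Liu, and N.~Jiang. Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025, 2026.
\bibitem[Hong et~al.(2026)]{hong} H.~Hong, Z.~Wang, Q.~Gu, and H.~Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.
\bibitem[Lee et~al.(2026)]{lee} J.~Lee, M.~Hong, K.-S. Jun, C.~Yun, and S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
\bibitem[Liu(2026a)]{liua} A.~Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
\bibitem[Liu(2026b)]{liub} A.~Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
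\bibitem[Maurer(2003)]{maurer} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4(1), Article 15, 2003.
\bibitem[Mei et~al.(2020)]{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020.
\bibitem[Nayak et~al.(2025)]{nayak} A.~Nayak, T.~Yang, O.~Ya\u{g}an, G.~Joshi, and Y.~Chi. Achieving logarithmic regret in KL-regularized zero-sum Markov games. arXiv:2510.13060, 2025 (revised version).
\bibitem[O'Donoghue et~al.(2021)]{odonoghue} B.~O'Donoghue, T.~Lattimore, and I.~Osband. Matrix games with bandit feedback. In \emph{UAI}, 2021.
\bibitem[Simchowitz and Jamieson(2019)]{simchowitz} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
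\bibitem[Xie et~al.(2020)]{xie} Q.~Xie, Y.~Chen, Z.~Wang, and Z.~Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In \emph{COLT}, 2020.
\bibitem[Zanette et~al.(2021)]{zanette} A.~Zanette, M.~J. Wainwright, and E.~Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. In \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2026)]{zhang} Y.~Zhang, C.~Chen, and N.~Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.
\bibitem[Zhao et~al.(2025)]{zhao} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Useful Lemmas}
Everything in this section is standard. We use four textbook facts \citep{blm,vershynin}.
\begin{itemize}
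\item Donsker--Varadhan: $\E_PZ\le\KL(P\|P')+\log\E_{P'}e^Z$ for bounded $Z$.
\item Pinsker: $\|P-P'\|_1^2\le2\KL(P\|P')$.
\item Hoeffding: if $|Z|\le B$, then $Z-\E Z$ is $B$-sub-Gaussian.
\item Covering: a Euclidean ball of radius $R$ in $\R^q$ has an $\eps$-net of size at most $(1+2R/\eps)^q$.
\end{itemize}

\begin{lemma}[Self-normalized bound; Theorem~1 of \citealp{abbasi}]\label{lem:self}
Let $(\mathcal G_\ell)$ be a filtration. Let $\phi_\ell\in\R^d$ be $\mathcal G_{\ell-1}$-measurable, and let $\xi_\ell$ be $\mathcal G_\ell$-measurable, centered and $\sigma$-sub-Gaussian given $\mathcal G_{\ell-1}$. With probability at least $1-\delta'$, for all $K\ge0$ and $\Sigma=I+\sum_{\ell\le K}\phi_\ell\phi_\ell^\top$,
\[
\Bigl\|\sum_{\ell\le K}\phi_\ell\xi_\ell\Bigr\|^2_{\Sigma^{-1}}\le\sigma^2\bigl(\log\det\Sigma+2\log(1/\delta')\bigr).
\]
\end{lemma}
In our applications $\|\phi_\ell\|\le1$ and $K\le2T$, so $\log\det\Sigma\le d\log(1+2T/d)$ by the AM--GM inequality. If $y_\ell=\langle\phi_\ell,\theta\rangle+\xi_\ell$, the ridge estimate $\hat\theta=\Sigma^{-1}\sum_\ell\phi_\ell y_\ell$ satisfies $\hat\theta-\theta=\Sigma^{-1}(\sum_\ell\phi_\ell\xi_\ell-\theta)$. By Cauchy--Schwarz, for every $\phi\in\R^d$,
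\begin{equation}\label{eq:ridge}
|\langle\phi,\hat\theta-\theta\rangle|\le\Bigl(\Bigl\|\sum_\ell\phi_\ell\xi_\ell\Bigr\|_{\Sigma^{-1}}+\|\theta\|\Bigr)\|\phi\|_{\Sigma^{-1}}.
\end{equation}

\begin{lemma}[Elliptical potential]\label{lem:pot}
Consider either algorithm, with $H=1$ for $\OMG$. Let $x^\pm_{h,t}$ be the two points sampled at step $h$ of round $t$, and put $Y_t^\pm=\sum_h\|\phi(x^\pm_{h,t})\|_{\Sigma_{h,t}^{-1}}$. Let $\E_t$ denote expectation given the first $t-1$ rounds. With probability at least $1-\delta/2$,
\[
\sum_{t=1}^T\sum_\pm\E_t\bigl[(Y_t^\pm)^2\bigr]\le8H^2\Lambda
\qquad\text{and}\qquad
\sum_{t=1}^T\sum_\pm\E_tY_t^\pm\le4H\sqrt{T\Lambda}.
\]
\end{lemma}
\begin{proof}
Each number $z=\|\phi(x^\pm_{h,t})\|^2_{\Sigma_{h,t}^{-1}}$ lies in $[0,1]$ and satisfies $\det\Sigma_{h,t+1}\ge(1+z)\det\Sigma_{h,t}$. Let $S_t\in[0,1]$ be the average of the $2H$ such numbers in round $t$. Since $z\le2\log(1+z)$, telescoping gives $\sum_tS_t\le2d\log(1+2T/d)$.

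Next, $\E_te^{-S_t}\le1-\E_tS_t/2\le e^{-\E_tS_t/2}$, so $\exp\sum_t(\E_tS_t/2-S_t)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_t\E_tS_t\le2\sum_tS_t+2\log(2/\delta)\le4\Lambda.
\]
Cauchy--Schwarz gives $\sum_\pm(Y_t^\pm)^2\le2H^2S_t$, which proves the first bound. Applied to the $2T$ expectations, it also derives the second bound from the first.
\end{proof}

\begin{lemma}[Gibbs identity]\label{lem:gibbs}
Let $\beta>0$. If $\hat\mu$ is the best response to $\nu$ under $B$, and $\hat\nu$ is the best response to $\mu$, then
\[
f^{\mu,\nu}(B)=f^{\star,\nu}(B)-\beta\KL(\mu\|\hat\mu)=f^{\mu,\star}(B)+\beta\KL(\nu\|\hat\nu).
\]
\end{lemma}
\begin{proof}
Define $\hat\mu\propto\mur\exp(B\nu/\beta)$. On the support of $\mur$, the vector $B\nu-\beta\log(\hat\mu/\mur)$ is constant. Hence $f^{\mu,\nu}(B)+\beta\KL(\mu\|\hat\mu)$ does not depend on $\mu$. This shows that $\hat\mu$ is the unique best response and proves the first equality. The second is symmetric.
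\end{proof}

\section{Matrix Game Proofs}
The next lemma is the core of both theorems. In it, $J$ is the estimated objective, $D$ is the estimation error and $W$ is the bonus.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $(\Pb_\pi)_{\pi\in\Pi}$ be probability measures on a common space, with expectations $\E_\pi$. Let $J:\Pi\to\R$, and let $D,W$ be bounded random variables with $|D|\le W$. Suppose that $\mu\in\Pi$ maximizes $J$, and that $\tmu\in\Pi$ satisfies
\begin{equation}\label{eq:hyp}
J(\pi)+\E_\pi W\le J(\tmu)+\E_{\tmu}W-\beta\KL(\Pb_\pi\|\Pb_{\tmu})\qquad\text{for all }\pi\in\Pi.
\end{equation}
Then
\[
\sup_\pi\bigl(J(\pi)+\E_\pi D\bigr)-\bigl(J(\mu)+\E_\mu D\bigr)\le2\min\bigl\{\E_{\tmu}W,\ \beta^{-1}\E_{\tmu}W^2\bigr\}.
\]
\end{lemma}
\begin{proof}
Put $J_\pm(\pi)=J(\pi)\pm\E_\pi D$ and $G_\pm(\pi)=\sup J_\pm-J_\pm(\pi)\ge0$. We must bound $G_+(\mu)$.

\smallskip\noindent\textbf{Step 1: Optimism.} Fix a sign and let $X=W\mp D\ge0$. By \eqref{eq:hyp},
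\[
J_\pm(\pi)-J_\pm(\tmu)\le\E_{\tmu}X-\E_\pi X-\beta\KL(\Pb_\pi\|\Pb_{\tmu}).
\]
The right side is at most $\E_{\tmu}X$. If $\beta>0$, Donsker--Varadhan with $Z=-X/\beta$ shows that it is also at most
\[
\E_{\tmu}X+\beta\log\E_{\tmu}e^{-X/\beta}\le\beta\,\E_{\tmu}\bigl[e^{-X/\beta}-1+X/\beta\bigr]\le\frac{\E_{\tmu}X^2}{2\beta}.
\]
Here we used $\log y\le y-1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. So both suprema are finite, and
\begin{equation}\label{eq:opt}
G_\pm(\tmu)\le\min\Bigl\{\E_{\tmu}[W\mp D],\ \frac{1}{2\beta}\E_{\tmu}\bigl[(W\mp D)^2\bigr]\Bigr\}.
\end{equation}

\noindent\textbf{Step 2: Reflection.} Since $J_++J_-=2J$, the policy $\mu$ minimizes $G_++G_-$. With \eqref{eq:opt}, this gives
\[
G_+(\mu)\le G_+(\mu)+G_-(\mu)\le G_+(\tmu)+G_-(\tmu)\le\min\bigl\{2\E_{\tmu}W,\ \beta^{-1}\E_{\tmu}[W^2+D^2]\bigr\}.
\]
Finally, $D^2\le W^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}
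Apply Lemma~\ref{lem:self} with $\delta'=\delta/3$. Since $d\ge2$, we have $\log\det\Sigma_t+2\log(3/\delta)\le d\log(3(1+2T)/\delta)$. So \eqref{eq:ridge} gives $|A-\Ab_t|\le b_t$ for all $t\in[T]$. With probability at least $1-\delta$, this event and that of Lemma~\ref{lem:pot} both hold.

Apply Lemma~\ref{lem:reflect} with
\[
\Pb_\pi=\pi\otimes\nu_t,\qquad J(\pi)=f^{\pi,\nu_t}(\Ab_t),\qquad D=A-\Ab_t,\qquad W=b_t.
\]
The policy $\mu_t$ maximizes $J$. Condition \eqref{eq:hyp} holds for $\tmu_t$ by Lemma~\ref{lem:gibbs} if $\beta>0$, and by the definition of a best response if $\beta=0$. Therefore
\[
f^{\star,\nu_t}(A)-f^{\mu_t,\nu_t}(A)\le2\min\bigl\{\eta_T\E_tY_t^+,\ \beta^{-1}\eta_T^2\E_t[(Y_t^+)^2]\bigr\}.
\]
For the min player, take $\Pb_\pi=\mu_t\otimes\pi$, $J(\pi)=-f^{\mu_t,\pi}(\Ab_t)$, $D=\Ab_t-A$ and $W=b_t$. This bounds $f^{\mu_t,\nu_t}(A)-f^{\mu_t,\star}(A)$ by the same expression with $Y_t^-$. Adding the two bounds, summing over $t$ and using Lemma~\ref{lem:pot} proves the theorem.\qed

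\section{Markov Game Proofs}
\paragraph{Notation and Convention.} We omit $t$ when the round is fixed, and we use the implied rewards \eqref{eq:implied}. Every policy computed by Algorithm~\ref{alg:somg} is a best response under a bounded $Q$-function, so its KL penalties are bounded. A deviation with infinite expected penalty does not affect the dual gap, so $\pi$ ranges over Markov policies with finite expected penalty.

\subsection{Supporting Lemmas}
The following three lemmas are proved in Section~\ref{sec:supp}.

\begin{lemma}[Concentration]\label{lem:conc}
There is a universal $c_0$ such that, for $c\ge c_0$, the following event $\mathcal E$ has probability at least $1-\delta/2$: for all $t\in[T]$, all $h\in[H]$ and each pair $(\theta,V)$ in \eqref{eq:regress},
\[
\bigl|\langle\phi,\theta_{h,t}\rangle-r_h-P_hV_{h+1,t}\bigr|\le b_{h,t}/3 .
\]
\end{lemma}

\begin{lemma}[Implied rewards]\label{lem:implied}
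On $\mathcal E$, in every round, at every step and for both signs,
\[
|r_h-\rb_h|\le\pm(r_h^\pm-\rb_h)\le2b_h .
\]
\end{lemma}

\begin{lemma}[Gibbs identity for trajectories]\label{lem:path}
In every round, for $(g,\hat\mu)\in\{(\rb,\mu),(r^+,\tmu)\}$ and any max-player policy $\pi$,
\[
J_g(\pi,\nu)=J_g(\hat\mu,\nu)-\beta\KL(\Pb^{\pi,\nu}\|\Pb^{\hat\mu,\nu}).
\]
Likewise, $J_g(\mu,\pi)=J_g(\mu,\hat\nu)+\beta\KL(\Pb^{\mu,\pi}\|\Pb^{\mu,\hat\nu})$ for $(g,\hat\nu)\in\{(\rb,\nu),(r^-,\tnu)\}$ and any min-player policy $\pi$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:markov}}
With probability at least $1-\delta$, both $\mathcal E$ and the event of Lemma~\ref{lem:pot} hold. Assume that they do.

\paragraph{Step 1: Bounding one round.} Apply Lemma~\ref{lem:reflect} on the space of trajectories, with
\[
\Pb_\pi=\Pb^{\pi,\nu},\qquad J(\pi)=J_{\rb}(\pi,\nu),\qquad D=\sum_h(r_h-\rb_h)(x_h),\qquad W=\sum_h(r_h^+-\rb_h)(x_h).
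\]
Then $J(\pi)+\E_\pi D=J_r(\pi,\nu)$ and $J(\pi)+\E_\pi W=J_{r^+}(\pi,\nu)$. By Lemma~\ref{lem:path}, $\mu$ maximizes $J$ and $\tmu$ satisfies \eqref{eq:hyp}. By Lemma~\ref{lem:implied}, $|D|\le W\le2\sum_hb_h(x_h)$. Given the past rounds, $\tau_t^+$ has law $\Pb^{\tmu,\nu}$. Therefore
\[
\sup_\pi J_r(\pi,\nu_t)-J_r(\mu_t,\nu_t)\le\min\bigl\{4\eta\,\E_tY_t^+,\ 8\beta^{-1}\eta^2\,\E_t[(Y_t^+)^2]\bigr\}.
\]
For the min player, take $\Pb_\pi=\Pb^{\mu,\pi}$, $J(\pi)=-J_{\rb}(\mu,\pi)$, $D=\sum_h(\rb_h-r_h)(x_h)$ and $W=\sum_h(\rb_h-r_h^-)(x_h)$. The same lemmas bound $J_r(\mu_t,\nu_t)-\inf_\pi J_r(\mu_t,\pi)$ by the same expression with $Y_t^-$.

\paragraph{Step 2: Finishing up.} Add the two bounds and sum over $t$. By Lemma~\ref{lem:pot},
\[
\Reg(T)\le\min\bigl\{16\eta H\sqrt{T\Lambda},\ 64\beta^{-1}\eta^2H^2\Lambda\bigr\}.
\]
Substituting $\eta=cdH^2\sqrt\iota$ and $\Lambda\le2d\iota$ gives both guarantees.\qed

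\subsection{Proofs of Supporting Lemmas}\label{sec:supp}
\subsubsection{Proof of Lemma~\ref{lem:conc}}
Assume $c\ge1$. By Lemma~\ref{lem:stage}(i) below, each function $V=V_{h+1,t}$ in \eqref{eq:regress} satisfies $1+|V|\le3H^2$. By Assumption~\ref{ass:markov}, $r_h+P_hV=\langle\phi,\omega_h+\int V\,d\psi_h\rangle$, and this coefficient vector has norm at most $3H^2\sqrt d$. In view of \eqref{eq:ridge}, it suffices to show that
\begin{equation}\label{eq:goal}
Z_{h,t}(V)+3H^2\sqrt d\le\eta/3,\qquad\text{where}\quad Z_{h,t}(V)=\Bigl\|\sum_{\tau\in\mathcal D_{t-1}}\phi(x_h^\tau)\bigl[V(s^\tau_{h+1})-P_hV(x_h^\tau)\bigr]\Bigr\|_{\Sigma_{h,t}^{-1}}.
\end{equation}
For $h=H$ we have $V=0$ and $Z_{h,t}(V)=0$. For $h<H$ we use one net for all three functions.

\paragraph{The net.} Write $b_{h+1,t}=\|M\phi\|$ with $M=\eta\Sigma_{h+1,t}^{-1/2}$. Through \eqref{eq:Q} and \eqref{eq:V}, the three value functions at step $h+1$ are determined by
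\[
p=(\thb_{h+1,t},\theta^+_{h+1,t},\theta^-_{h+1,t},M)\in\R^{3d+d^2}.
\]
The same formulas define three value functions for every $p\in\R^{3d+d^2}$, and Lemma~\ref{lem:stage} applies to all of them. Since $\Sigma_{h+1,t}\succeq I$, the algorithm's vectors $\theta$ have norm at most $2T\cdot3H^2$, and $\|M\|_F\le\eta\sqrt d$. So its parameter $p$ lies in the ball of radius $R=18TH^2+\eta\sqrt d$.

Let $\eps=\min\{1,\beta\}/T^2$, and fix an $(\eps/2)$-net of this ball of size $N\le(1+4R/\eps)^{4d^2}$. Moving $p$ to its nearest net point changes each $Q$-function by at most $\eps$. By Lemma~\ref{lem:stage}(ii), each value function then changes by at most $11H^2/T$. The sum in \eqref{eq:goal} has at most $2T$ terms, so $Z_{h,t}$ changes by at most $44H^2$.

\paragraph{The union bound.} Fix $h$ and one of the $3N$ deterministic value functions $V$ given by the net. List the trajectories as $\tau_1^+,\tau_1^-,\tau_2^+,\dots$. Let $\mathcal G_{\ell-1}$ be generated by the first $\ell-1$ of them and by $x_1,\dots,x_h$ of the $\ell$-th. The $\ell$-th bracket in \eqref{eq:goal} is centered and $3H^2$-sub-Gaussian given $\mathcal G_{\ell-1}$. Apply Lemma~\ref{lem:self} with $\delta'=\delta/(6HN)$, and take a union bound over $h$ and $V$. With probability at least $1-\delta/2$, for all $h$ and $t$, all three of the algorithm's functions satisfy
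\[
Z_{h,t}(V_{h+1,t})\le3H^2\sqrt{d\log(1+2T/d)+2\log(6HN/\delta)}+44H^2 .
\]
By \eqref{eq:bonus}, $1+4R/\eps\le c\,e^{4\iota}$, so $\log N\le4d^2(4\iota+\log c)$. Hence the left side of \eqref{eq:goal} is at most $CdH^2\sqrt{\iota(1+\log c)}$ for a universal constant $C$. This is at most $\eta/3$ once $c\ge3C\sqrt{1+\log c}$, which holds for all $c$ above a universal $c_0$.\qed

\subsubsection{Proof of Lemma~\ref{lem:implied}}
Fix a step $h$ and a point $x$, and omit them from the notation. Put $k=H-h+1$ and $\gamma=\min\{b/3,k\}$. Let $\overline y=r+P\Vb_{h+1}$ and $y^\pm=r+PV^\pm_{h+1}$ be the Bellman targets, so that $\rb-r=\Qb-\overline y$ and $r^\pm-r=Q^\pm-y^\pm$. We have $1+3(k-1)^2+(k-1)\le3k^2-2k$, so Lemma~\ref{lem:stage}(i) at step $h+1$ gives
\[
\overline y\in[0,k],\qquad y^+\in[0,\,3k^2-2k],\qquad y^-\in[-3k^2+2k,\,k].
\]
These ranges also hold for $h=H$, where all three targets equal $r$.

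Clipping to $[0,k]$ cannot increase the distance to $\overline y$, and it leaves that distance at most $k$. So $|\rb-r|\le\gamma$ on $\mathcal E$.

Before clipping, $Q^+$ exceeds $y^+$ by an amount in $[2b/3,4b/3]$. The lower clip is therefore inactive, and the upper clip lies at least $2k$ above $y^+$. Symmetrically, before clipping, $Q^-$ falls short of $y^-$ by an amount in $[2b/3,4b/3]$. Its upper clip is inactive, and its lower clip lies at least $2k$ below $y^-$. Hence
\[
2\gamma\le\pm(r^\pm-r)\le4b/3 .
\]
Together with $|\rb-r|\le\gamma\le b/3$, this gives $|\rb-r|\le\gamma\le\pm(r^\pm-\rb)\le5b/3$.\qed

\subsubsection{Proof of Lemma~\ref{lem:path}}
Let $(Q,V)$ be $(\Qb,\Vb)$ if $g=\rb$, and $(Q^+,V^+)$ if $g=r^+$. In both cases $g_h=Q_h-P_hV_{h+1}$, the policy $\hat\mu_h$ is the best response to $\nu_h$ under $Q_h$, and $V_h=f^{\star,\nu_h}(Q_h)$. By Lemma~\ref{lem:gibbs},
\begin{align*}
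J_g(\pi,\nu)&=\E^{\pi,\nu}\sum_h\bigl[f^{\pi_h,\nu_h}(Q_h)(s_h)-V_{h+1}(s_{h+1})\bigr]\\
&=\E^{\pi,\nu}\sum_h\bigl[V_h(s_h)-V_{h+1}(s_{h+1})-\beta\KL\bigl(\pi_h(\cdot|s_h)\|\hat\mu_h(\cdot|s_h)\bigr)\bigr]\\
&=\E_{s_1\sim\rho}V_1(s_1)-\beta\KL(\Pb^{\pi,\nu}\|\Pb^{\hat\mu,\nu}).
\end{align*}
The last line uses $V_{H+1}=0$ and the fact that the likelihood ratio of the two laws is $\prod_h\pi_h(i_h|s_h)/\hat\mu_h(i_h|s_h)$. Taking $\pi=\hat\mu$ identifies the first term as $J_g(\hat\mu,\nu)$. The min player's identity follows in the same way from the second equality of Lemma~\ref{lem:gibbs}.\qed

\subsection{Auxiliary Lemmas}
\begin{lemma}[Range and stability of the stage values]\label{lem:stage}
Let $\beta>0$ and $k\ge1$. Let $\Qb$, $Q^+$ and $Q^-$ be matrices with entries in $[0,k]$, $[0,3k^2]$ and $[-3k^2,k]$, respectively. Let $(\mu,\nu)$ be the NE of $\Qb$, and put $\Vb=f^{\mu,\nu}(\Qb)$, $V^+=f^{\star,\nu}(Q^+)$ and $V^-=f^{\mu,\star}(Q^-)$.
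\begin{enumerate}
\item[(i)] We have $\Vb\in[0,k]$, $V^+\in[0,3k^2+k]$ and $V^-\in[-3k^2-k,k]$.
\item[(ii)] If every entry of the three matrices moves by at most $\eps$ within its range, then each of the three values moves by at most $3\eps+8k^2\sqrt{\eps/\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Either player may use its reference policy, so $f^{\star,\nu}(B)\ge\min_{i,j}B(i,j)$ and $f^{\mu,\star}(B)\le\max_{i,j}B(i,j)$ for every $B$. Since $\Vb=f^{\star,\nu}(\Qb)=f^{\mu,\star}(\Qb)$, we get $\Vb\in[0,k]$, $V^+\ge0$ and $V^-\le k$. Also, $Q^+\le\Qb+3k^2$ gives $V^+\le\Vb+3k^2$, and $Q^-\ge\Qb-3k^2-k$ gives $V^-\ge\Vb-3k^2-k$.

(ii) Mark the perturbed objects with primes. The value $\Vb=\min_\nu\max_\mu f^{\mu,\nu}(\Qb)$ moves by at most $\eps$. By Lemma~\ref{lem:gibbs}, and because $(\mu',\nu')$ is an NE of $\Qb'$,
\[
\beta\KL(\mu'\|\mu)+\beta\KL(\nu'\|\nu)=f^{\mu,\nu'}(\Qb)-f^{\mu',\nu}(\Qb)\le f^{\mu,\nu'}(\Qb')-f^{\mu',\nu}(\Qb')+2\eps\le2\eps .
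\]
By Pinsker's inequality, $\mu$ and $\nu$ each move by at most $2\sqrt{\eps/\beta}$ in $\ell_1$. Taking $\eps=0$ also shows that the NE is unique.

The function $F(z)=\max_\pi\{\pi^\top z-\beta\KL(\pi\|\mur)\}$ is $1$-Lipschitz in $\ell_\infty$. The penalty of $\nu$ cancels in $V^+-\Vb$, so
\[
V^+=\Vb+F(Q^+\nu)-F(\Qb\nu).
\]
The three terms move by at most $\eps$, $\eps+6k^2\sqrt{\eps/\beta}$ and $\eps+2k\sqrt{\eps/\beta}$, which proves the bound for $V^+$. Since $|Q^-|\le3k^2$ as well, exchanging the players proves it for $V^-$.
\end{proof}

\end{document}
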